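# High Dimensional Non-Gaussian DAG Selection at Random Parameters: A Sharp Sample Size Threshold for the τ Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Wang and Drton orders $p$ variables by searching over adjustment sets of size at most $J$ for a vanishing moment statistic $\tau$. It is correct for generic parameters, and consistent in high dimensions if the nonzero values of $\tau$ stay away from zero. We ask how many observations it needs when the parameters are drawn at random. Fix $J$ and the number $d$ of moment orders used. Assume in-degree at most $J$, edge weights bounded away from zero, standard eigenvalue and tail bounds, and error moments with bounded densities. For the algorithm without pruning or standardization, the threshold is
$$n^*=p^{2(J+1)/d}\log p .$$
If $n\gg n^*$, the algorithm is consistent on every such model. On a suitable random tree model it fails with probability tending to one whenever $(\log p)^2\ll n\ll n^*$. On a suitable star it fails for $(\log p)^2\ll n\ll p^{2/d}\log p$, whatever pruning is used. A replacement for $\tau$ needs only $O(\log p)$ observations, with no genericity assumption, when the relevant error cumulants are bounded away from zero.

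## 1 Introduction

In a linear structural equation model with independent non-Gaussian errors, the causal ordering is identifiable (Shimizu et al., 2006). The 2017 notes *High Dimensional Non-Gaussian DAG Selection*, whose method was published by Wang and Drton (2020), estimate the ordering from small regressions. Their statistic $\tau_{i.C\to j}$ vanishes when $C$ is the parent set of $i$, and is generically nonzero when a parent $j$ has been left out. Their consistency theorem then assumes that these nonzero values exceed a margin $\gamma$. For fixed $\gamma$, a sample size polylogarithmic in $p$ suffices.

How large is $\gamma$ when the parameters really are generic, that is, drawn from a continuous distribution? We show that it can be polynomially small in $p$, and that the search over $C$ determines the exponent. A node that is not a root can pass for one if $d$ equations nearly hold, one for each moment order. The search offers about $p^{J+1}$ opportunities for this, so the margin can be as small as $p^{-(J+1)/d}$. We prove that this order is attained and that the algorithm then makes errors. With one moment order and $J=3$, the threshold is $p^8\log p$ observations. This does not contradict the theorem of Wang and Drton. It shows that their margin assumption cannot be justified by genericity.

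The closest earlier work is that of Uhler et al. (2013), who bound the volume of Gaussian parameters that violate strong faithfulness. Their bound for trees comes from edge weights near zero. Here the edge weights and the error cumulants are bounded away from zero, and we obtain matching bounds for the algorithm itself. Sankararaman et al. (2019) study stability at random parameters when the graph is known. Our formulation follows the smoothed analysis of Spielman and Teng (2004).

Other high dimensional methods exist, including those of Zhao et al. (2022) and Oh et al. (2025). The latter attain a logarithmic sample size for sub-Gaussian errors. Our main contribution is the threshold in Theorems 1 and 2. Theorem 3 shows that the obstacle can be removed within the same search by changing the statistic.

## 2 Notation

Let $\mathcal G=\{V,E\}$ be a DAG with $p$ nodes, and let
$$Y_i=\sum_{j\in\mathrm{pa}(i)}\beta_{ij}Y_j+\epsilon_i ,$$
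where the errors are independent and centered. Write $B=(\beta_{ij})$ and $\sigma_i^2=\mathbb E(\epsilon_i^2)$. Let $Y_{i.C}$ be the residual of the population regression of $Y_i$ on $Y_C$.

Fix $J\ge1$ and a set $\mathcal K$ of $d$ integers, each at least 3, with largest element $K$. Wang and Drton take $d=1$. Let $\kappa_i$ be the $K$th cumulant of $\epsilon_i$, and put
$$x_i=\big(\mathbb E(\epsilon_i^k)\big)_{k\in\mathcal K}\in\mathbb R^d .$$
For centered $R$ and $S$, define
$$\tau^{(k)}(R,S)=\mathbb E(R^{k-1}S)\,\mathbb E(R^2)-\mathbb E(R^k)\,\mathbb E(RS).$$
Let $\tau=(\tau^{(k)})_{k\in\mathcal K}$, let $|\tau|$ be its maximum norm, and set $\tau_{i.C\to j}=\tau(Y_{i.C},Y_j)$. A hat denotes the version computed from $n$ independent observations, using sample moments and least squares residuals. Put
$$\delta=\sqrt{\log p/n}.$$

We use the following conditions.

- **(C1)** The in-degree is at most $J$, and $|\beta_{ij}|\ge b>0$ on every edge.
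- **(C2)** Every $\sigma_i^2$ is at least $\lambda>0$. So is every eigenvalue of every principal submatrix of $\mathrm{Cov}(Y)$ of order at most $J$.
- **(C3)** $\mathbb E\exp(|Y_i|/M)\le2$ for all $i$.
- **(C4)** For each $i$, the vector $x_i$ has density at most $\rho$, conditionally on $B$ and all remaining error moments of order at most $K$.

A *random model* is a distribution over edge weights and error laws on a given DAG that satisfies (C4), and satisfies (C1)–(C3) almost surely. The parameters are drawn once, and then the sample is drawn. Probabilities refer to both draws. The matrix $B$ may be deterministic.

Limits are taken as $p\to\infty$, and $f\ll g$ means $f/g\to0$. The letters $A$ and $a$ denote positive constants that do not depend on $n$ or $p$ and may change between lines. Under (C1)–(C3), regression coefficients on sets of size at most $J$ are bounded. In particular, so are the edge weights.

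## 3 Parameter and Test Statistic

Both $\tau(R,S)$ and $\hat\tau(R,S)$ are linear in $S$ and vanish for $S=R$. The population version also vanishes when $S$ is independent of $R$.

**Lemma 1** (Wang and Drton). *If $C$ contains $\mathrm{pa}(i)$, but neither $i$ nor any descendant of $i$, then $Y_{i.C}=\epsilon_i$ and $\tau_{i.C\to j}=0$ for all $j$.*

*Proof.* The error $\epsilon_i$ is independent of $Y_C$, so it is the residual. Each $Y_j$ is a multiple of $\epsilon_i$ plus a variable independent of $\epsilon_i$. □

In the next two lemmas,
$$R=\sum_v r_v\epsilon_v,\qquad S=\sum_v s_v\epsilon_v,\qquad \nu=\mathbb E(R^2),\qquad \zeta=\mathbb E(RS).$$
The coefficients may depend on $B$ and the error variances, but not on higher moments. This holds for population residuals.

**Lemma 2.** *With all other parameters fixed, $x_v\mapsto\tau(R,S)$ is affine. Its linear part is triangular, with diagonal entries*
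$$r_v^{k-1}(s_v\nu-r_v\zeta),\qquad k\in\mathcal K .$$
*If these entries are at least $a$ in modulus and $x_v$ has conditional density at most $\rho$, then the conditional probability that $|\tau(R,S)|\le t$ is at most $\rho(2t/a)^d$.*

*Proof.* By independence, $\mathbb E(R^{k-1}S)$ and $\mathbb E(R^k)$ are affine in the moments of $\epsilon_v$, and involve none of order above $k$. The coefficients of $\mathbb E(\epsilon_v^k)$ in them are $r_v^{k-1}s_v$ and $r_v^k$. The factors $\nu$ and $\zeta$ do not involve $x_v$. Finally, the preimage of $[-t,t]^d$ has volume at most $(2t/a)^d$. □

**Lemma 3.** *Suppose every error has Gaussian moments up to order $K-1$. Then $\tau^{(k)}(R,S)=0$ for $k<K$, and*
$$\tau^{(K)}(R,S)=\nu\sum_v\kappa_v r_v^{K-1}s_v-\zeta\sum_v\kappa_v r_v^K .$$

*Proof.* For a Gaussian pair, $S$ is a multiple of $R$ plus an independent variable, so $\tau=0$. The moments of $(R,S)$ of order below $K$ agree with those of a Gaussian pair. Those of order $K$ differ from the Gaussian values by the corresponding cumulants, which are the two sums. □

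For example, if $Y_j=\epsilon_j$ and $Y_i=\beta Y_j+\epsilon_i$, Lemma 3 gives
$$\tau^{(K)}_{i.\emptyset\to j}=\beta\big(\beta^{K-2}\kappa_j\sigma_i^2-\kappa_i\sigma_j^2\big),$$
as Wang and Drton computed. This vanishes on a hypersurface that passes through models with strong edges and non-Gaussian errors.

## 4 Algorithm

Let $\Omega$ be the list of nodes already ordered, and let $\Psi=V\setminus\Omega$. For $i\in\Psi$, define the min-max and max-min scores
$$T_1(i)=\min_{\substack{C\subseteq\Omega\\|C|=\min(J,|\Omega|)}}\ \max_{j\in\Psi\setminus i}|\hat\tau_{i.C\to j}|,\qquad
T_2(i)=\max_{j\in\Psi\setminus i}\ \min_{\substack{C\subseteq\Omega\\|C|\le J}}|\hat\tau_{i.C\to j}| .$$

> **Algorithm 1 (τ search).** Start with $\Omega=\emptyset$. While $|\Psi|>1$, compute for each $i\in\Psi$ a score $T(i)$ with $T_2(i)\le T(i)\le T_1(i)$, and append a minimizer to $\Omega$. Append the last node and return $\Omega$.

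This covers both versions of the published algorithm without pruning. As there, and in Section 11 of the notes, the min-max score is recomputed at each step.

Call $(i,j,C)$ *critical* if

1. $j\in\mathrm{pa}(i)$, and no other parent of $i$ is a descendant of $j$;
2. $|C|\le J$, and $C$ contains neither $j$ nor a descendant of $j$.

Let $\gamma$ be the minimum of $|\tau_{i.C\to j}|$ over critical triples. The margin assumed by Wang and Drton concerns a set of triples containing these, so it is at most $\gamma$. Recall that $n^*=p^{2(J+1)/d}\log p$.

**Theorem 1.** *For any sequence of random models with fixed constants in (C1)–(C4):*

1. *$P(\gamma\le t)\le Ap^{J+1}t^d$ for all $t>0$.*
2. *If $n\gg n^*$, then Algorithm 1 returns a topological ordering with probability tending to one.*

**Theorem 2.** *Fix $J$ and $\mathcal K$. For suitable constants in (C1)–(C4) and all even $p\geq 2J+2$, there is a random model on a directed tree with the following properties.*

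1. *The errors are bounded and log-concave, and every $|\kappa_v|$ is bounded away from zero.*
2. *The edge weights and the error moments of orders $2,\dots,K$ are independent. Each is uniform on an interval whose length is bounded away from zero.*
3. *$\gamma=O_P(p^{-(J+1)/d})$.*
4. *If $(\log p)^2\ll n\ll n^*$, then with probability tending to one the output of Algorithm 1 is not a topological ordering.*

*There is also a random model on a star, with properties 1 and 2, for which the first node selected is not the root, with probability tending to one, whenever $(\log p)^2\ll n\ll p^{2/d}\log p$.*

The first step uses only $C=\emptyset$. Hence the statement about the star holds for every $J$, every pruning rule and every way of updating scores.

## 5 Sampling error

**Lemma 4.** *Assume*

1. *(C1)–(C3) hold;*
2. *either $n\ge(\log p)^{4K+2}$, or the $Y_i$ are uniformly bounded and $\delta\to0$.*

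*Then, with probability tending to one uniformly over the parameters,*
$$|\hat\tau_{i.C\to j}-\tau_{i.C\to j}|\le A\delta\qquad\text{for all } i,j \text{ and } |C|\le J .$$

*Proof.* We first show that all sample moments of order at most $K$ are within $A\delta$ of their expectations. There are at most $(p+1)^K$ of them. In the bounded case, Hoeffding's inequality and a union bound suffice.

Otherwise we use Rosenthal's inequality (Pinelis, 1994). For independent copies $Z_1,\dots,Z_n$ of a centered $Z$ and $q\ge2$,
$$\Big\|\sum_t Z_t\Big\|_q\le A\big\{\sqrt{qn}\,\|Z\|_2+qn^{1/q}\|Z\|_q\big\},$$
where $A$ is absolute. By (C3), a centered monomial of degree at most $K$ has $\|Z\|_q\le Aq^K$. Take $q=\log p\ge4$. The error of its sample mean then has $L^q$ norm at most
$$A\big(\delta+q^{K+1}n^{-3/4}\big)\le A\delta .$$
By Markov's inequality, the error exceeds $e^{K+1}$ times this bound with probability at most $p^{-K-1}$. A union bound gives the claim.

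Finally, $\tau_{i.C\to j}$ is a rational function of the moments of $(Y_i,Y_j,Y_C)$, whose denominator is a power of $\det\mathrm{Cov}(Y_C)$. By (C2) and (C3), it is uniformly Lipschitz near the true moments. □

## 6 High Dimensional Consistency

*Proof of Theorem 1.* **Statement (1).** Let $(i,j,C)$ be critical, and take $R=Y_{i.C}$, $S=Y_j$ and $\beta=\beta_{ij}$. The edge $j\to i$ is the only directed path from $j$ to $i$, and $Y_C$ involves neither $\epsilon_i$ nor $\epsilon_j$. Therefore
$$r_i=1,\qquad s_i=0,\qquad r_j=\beta,\qquad s_j=1,\qquad \nu\ge\lambda .$$
The diagonal entries in Lemma 2 are $-\zeta$ for $v=i$, and $\beta^{k-1}(\nu-\beta\zeta)$ for $v=j$.

At least one of $|\beta\zeta|$ and $|\nu-\beta\zeta|$ is at least $\lambda/2$. Since $b\le|\beta|\le A$, one of the two choices of $v$ has all its diagonal entries bounded away from zero. This choice depends only on $B$ and the variances. Lemma 2 and (C4) thus give
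$$P(|\tau_{i.C\to j}|\le t)\le At^d .$$
There are at most $Jp^{J+1}$ critical triples, which proves (1).

**Statement (2).** Let $A_1$ be the constant in Lemma 4. By (1),
$$P(\gamma\le2A_1\delta)\le A(n^*/n)^{d/2}\to0 .$$
Work on the event that $\gamma>2A_1\delta$ and the bound of Lemma 4 holds. Suppose the ordering is correct so far.

If $i\in\Psi$ has no parent in $\Psi$, some set in the definition of $T_1(i)$ contains $\mathrm{pa}(i)$. By Lemma 1, $T(i)\le A_1\delta$.

Otherwise, let $j$ be the last parent of $i$ in $\Psi$, in some topological ordering. All descendants of $j$ lie in $\Psi$, so $(i,j,C)$ is critical for every $C\subseteq\Omega$ with $|C|\le J$. Hence
$$T(i)\ge T_2(i)\ge\gamma-A_1\delta>A_1\delta .$$
The next node selected therefore has no parent in $\Psi$, and the claim follows by induction. □

## 7 High Dimensional Inconsistency

Let $p=2m+2$. The tree has nodes $h$ and $u$, a set $Q$ of $m$ *proxies*, and a set $W$ of $m$ *leaves*. Its edges are
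$$h\to u,\qquad h\to c\ \ (c\in Q),\qquad u\to w\ \ (w\in W).$$
Each set of proxies adjusts for $h$ in a slightly different way. We show that one such set makes some leaf look like a root.

### 7.1 The random model

**Lemma 5.** *There are $L,\eta_0>0$ such that every vector of moments of orders $2,\dots,K$ within $\eta_0$ of the standard normal moments belongs to a centered log-concave density that is supported on $[-L,L]$ and bounded by one.*

*Proof.* Consider $\phi(x)\{1+f(x)\}$ on $[-L,L]$, where $\phi$ is the standard normal density and $f$ is a polynomial of degree at most $K$. Prescribing the moments of orders $0,\dots,K$ gives a linear system for the coefficients of $f$. As $L\to\infty$, its matrix tends to the invertible Gram matrix of $1,x,\dots,x^K$ under $\phi$. The coefficients are therefore $O(\eta_0+L^Ke^{-L^2/2})$.

Choose $L$ large and then $\eta_0$ small. Then $f$, $f'$ and $f''$ are uniformly small on $[-L,L]$. The function is thus positive and at most one, and its logarithm has negative second derivative. □

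We start from a *base point*. All edge weights equal one, all errors have standard normal moments up to order $K-1$, and
$$\kappa_h=\kappa_u=\kappa>0,\qquad \kappa_c=(-1)^{K-1}\kappa\quad(c\in Q).$$
For $C\subseteq Q$ with $|C|=z$, every regression coefficient of $Y_u$ on $Y_C$ equals $1/(z+1)$. So
$$Y_{u.C}=\epsilon_u+\frac{\epsilon_h-\sum_{c\in C}\epsilon_c}{z+1},\qquad
\mathbb E(Y_{u.C}^2)=\mathbb E(Y_{u.C}Y_u)=\nu_z:=1+\frac1{z+1}.$$
For $R=Y_{u.C}$ and $S=Y_u$, the two sums in Lemma 3 are
$$D_z=\kappa\Big\{1+\frac{1+z}{(z+1)^K}\Big\},\qquad F_z=\kappa\Big\{1+\frac{1-z}{(z+1)^K}\Big\}.$$
Consequently
$$\tau^{(K)}(Y_{u.C},Y_u)=\frac{2z\kappa\nu_z}{(z+1)^K},\tag{1}$$
which is nonzero for $z\ge1$.

For a leaf $w$ we have $Y_{w.C}=\epsilon_w+Y_{u.C}$. When $|C|=J$, Lemma 3 gives
$$\tau^{(K)}_{w.C\to u}=(1+\nu_J)D_J-\nu_J(\kappa_w+F_J).$$
We set $\kappa_w=D_J/\nu_J+D_J-F_J$, which is a positive multiple of $\kappa$. Then, at the base point,
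$$\tau_{w.C\to u}=0\qquad\text{for all } w\in W \text{ and } C\subseteq Q \text{ with } |C|=J.\tag{2}$$
Fix $\kappa$ so small that all moment vectors are within $\eta_0/2$ of the normal ones.

Now perturb all edge weights, and all error moments of orders $2,\dots,K$, independently and uniformly. The coordinates of $x_w$, $w\in W$, move by at most $\eta$. All other coordinates move by at most $\eta'\le\eta$. The error laws are those of Lemma 5.

Each quantity below involves at most $J+3$ nodes, and its form as a function of their parameters does not depend on $p$. By continuity we can choose $\eta<\eta_0/2$, independently of $p$, so that the following hold for all perturbations of size at most $\eta$.

- **(P1)** Weights and variances lie in $[1/2,3/2]$, and $|\kappa_v|\ge a$ for all $v$.
- **(P2)** $|\tau^{(K)}(Y_{u.C},Y_u)|\ge a$ for all $C\subseteq Q$ with $1\le|C|\le J$.
- **(P3)** For $C\subseteq Q$ with $|C|=J$ and each $v\in C\cup\{w\}$, the diagonal entries of $x_v\mapsto\tau_{w.C\to u}$ are at least $a$ in modulus.

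Here (P2) comes from (1). For (P3), Lemma 2 shows that the entries at the base point are $-\nu_Jr_v^k$, with $r_w=1$ and $r_c=-1/(J+1)$.

By (P3), the equation $\tau_{w.C\to u}=0$ has a unique solution $x_w^*$, which is continuous in the other coordinates. By (2), at the base point it is the center of the range of $x_w$. Choose $\eta'$ so that $x_w^*$ always stays within $\eta/2$ of this center.

For small $t$, the set of $x_w$ with $|\tau_{w.C\to u}|\le t$ then contains a cube of side $at$ inside the range of $x_w$. Together with Lemma 2, this gives
$$P\big(|\tau_{w.C\to u}|\le t\ \big|\ \text{all parameters but }x_w\big)\ge at^d,\tag{3}$$
$$P\big(|\tau_{w.C\to u}|\le t\ \big|\ \text{all parameters but }x_v\big)\le At^d\qquad(v\in C\cup\{w\}).\tag{4}$$

Conditions (C1), (C3) and (C4) clearly hold. For (C2), note that any $J$ nodes, together with $h$ and $u$, form a structural equation model of bounded size that satisfies (P1).

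### 7.2 A leaf that looks like a root

**Lemma 6.** *Assume $t\to0$ and $p^{J+1}t^d\to\infty$. Then, with probability tending to one, there are $w\in W$ and $C\subseteq Q$ with $|C|=J$ and $|\tau_{w.C\to u}|\le t$.*

*Proof.* Assign to each node its error moments and its incoming edge weight. Condition on the parameters of $h$ and $u$. Let $N$ count the pairs $(w,C)$ with $|\tau_{w.C\to u}|\le t$. By (3),
$$\mathbb EN\ge am^{J+1}t^d\to\infty .$$

The event for $(w,C)$ depends only on the parameters of the nodes in $C\cup\{w\}$. Events with disjoint node sets are therefore independent.

There are at most $Am^{2J+1}$ pairs of distinct node sets that overlap. For such a pair, pick a node $v$ that lies in the second set but not the first. Conditioning on everything but $x_v$ and applying (4) twice shows that both events occur with probability at most $At^{2d}$. Thus
$$\frac{\mathrm{Var}\,N}{(\mathbb EN)^2}\le\frac1{\mathbb EN}+\frac Am\to0,$$
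and Chebyshev's inequality gives $P(N=0)\to0$. □

### 7.3 The score of the true root

The search also lowers the score of $u$. The next lemma shows that it cannot lower it below the order of the sampling error.

**Lemma 7.** *Assume $n\gg(\log p)^2$. There is a constant $a_1>0$ such that, with probability tending to one, some leaf $w$ satisfies*
$$|\hat\tau^{(K)}_{u.C\to w}|\ge a_1\delta\qquad\text{for all } C\subseteq\{h\}\cup Q \text{ with } |C|\le J .$$

*Proof.* We fix the parameters, and all bounds will be uniform in them. Write $\tau$ for $\tau^{(K)}$ and $\langle\cdot\rangle$ for a sample mean. By Hoeffding's inequality, we may assume that all sample moments of the errors of order at most $K$ are within $A\delta$ of their expectations.

For $X\in\{Y_u,\epsilon_u\}$, define
$$g_X(x)=\mathbb E(X^2)x^{K-1}-\mathbb E(X^K)x,\qquad Z_{X,w}=\langle g_X(X)\epsilon_w\rangle .$$
Both $\langle X^{K-1}\epsilon_w\rangle$ and $\langle X\epsilon_w\rangle$ are $O(\delta)$, so
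$$\hat\tau(X,\epsilon_w)=Z_{X,w}+O(\delta^2).\tag{5}$$
We distinguish three kinds of sets $C$.

*Nonempty $C\subseteq Q$.* Here $\tau_{u.C\to w}=\beta_{wu}\tau(Y_{u.C},Y_u)$. By (P2) and Lemma 4, the estimate is bounded away from zero for every $w$.

*Empty $C$.* Since $\hat\tau(Y_u,Y_u)=0$, equation (5) gives
$$\hat\tau_{u.\emptyset\to w}=Z_{Y_u,w}+O(\delta^2).$$

*Sets containing $h$.* The variables $Y_C$ and $\epsilon_C$ have the same span, and it contains $Y_u-\epsilon_u$. The sample residual is therefore $\epsilon_u-\sum_{v\in C}\hat\theta_v\epsilon_v$, where
$$\hat\theta_v=\langle\epsilon_v\epsilon_u\rangle/\sigma_v^2+O(\delta^2)=O(\delta).$$
The statistic is a polynomial in $\hat\theta$ and the sample moments. Expanding it gives
$$\hat\tau_{u.C\to w}=\hat\tau(\epsilon_u,Y_w)+\sum_{v\in C}\hat\theta_v\Delta_v+O(\delta^2),\qquad
\Delta_v=\frac{\partial}{\partial\theta}\,\tau(\epsilon_u-\theta\epsilon_v,Y_w)\Big|_{\theta=0}.$$
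For a proxy $v$, the error $\epsilon_v$ is centered and independent of $(\epsilon_u,Y_w)$. It occurs exactly once in each term of the derivative, so $\Delta_v=0$. The coefficient $\Delta_h$ is bounded. Moreover,
$$\hat\tau(\epsilon_u,Y_w)=\beta_{wu}\beta_{uh}\,\hat\tau(\epsilon_u,\epsilon_h)+\hat\tau(\epsilon_u,\epsilon_w).$$
The two variables $\langle\epsilon_h\epsilon_u\rangle$ and $\hat\tau(\epsilon_u,\epsilon_h)$ do not depend on $C$ or $w$, and both are $O_P(n^{-1/2})=o_P(\delta)$. Hence, uniformly in $C$ and $w$,
$$\hat\tau_{u.C\to w}=Z_{\epsilon_u,w}+o_P(\delta).$$

It remains to find one leaf for which both $|Z_{Y_u,w}|$ and $|Z_{\epsilon_u,w}|$ are at least $a\delta$. Let
$$G=\big(g_{Y_u}(Y_u),\,g_{\epsilon_u}(\epsilon_u)\big)^T,\qquad \Gamma=\mathbb E(GG^T).$$
The vector $G$ is bounded. Each $X$ has density at most one, and $g_X$ has degree $K-1$ and leading coefficient at least $1/2$. So the diagonal entries of $\Gamma$ are bounded away from zero.

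After changing the sign of one coordinate of $G$ if necessary, $\Gamma_{12}\ge0$. Nonnegatively correlated Gaussian variables are positively quadrant dependent. Hence there is a constant $q\in(0,1/2)$ such that both coordinates of a $N(0,\sigma_w^2\Gamma)$ vector exceed one with probability at least $2q$.

Split the sample into $\ell=\lfloor\log p/\{2\log(1/q)\}\rfloor$ blocks, with sizes between $n_0=\lfloor n/\ell\rfloor$ and $2n_0$. Since $\ell/n_0\to0$, Chebyshev's inequality and a union bound apply. With probability tending to one, the average of $GG^T$ in every block is $\Gamma+o(1)$.

Condition on such values of $G$. For each leaf and block, sum $G\epsilon_w$ over the block and divide by the square root of its size. These vectors are independent across leaves and blocks. Each is a normalized sum of bounded, centered, independent terms, with covariance $\sigma_w^2\Gamma+o(1)$.

By the Lindeberg central limit theorem, for large $p$ each such vector has both coordinates above one with probability at least $q$. This is uniform, because along any sequence of parameters the covariances have a convergent subsequence.

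For a given leaf, this happens in all blocks with probability at least $q^\ell\ge p^{-1/2}$. In that case
$$\min\big(|Z_{Y_u,w}|,|Z_{\epsilon_u,w}|\big)\ge\ell\sqrt{n_0}/n\ge a\delta .$$
The probability that it happens for no leaf is at most $(1-p^{-1/2})^m\to0$. □

### 7.4 Proof of Theorem 2

Let $A_1$ be the constant of Lemma 4 for the model of Section 7.1. Fix $\alpha\in(0,1)$ with
$$\alpha^3(A_1+2)<a_1,$$
and multiply every proxy and every leaf by $\alpha$. These nodes have no children, so the result is again a random model on the same tree. It has properties 1 and 2.

Rescaling $Y_C$ does not change a residual. Also, $\hat\tau^{(k)}$ is homogeneous of degree $k+1\ge4$ in its first argument and of degree one in its second. Thus $\hat\tau_{u.C\to w}$ is multiplied by $\alpha$. For $i\in Q\cup W$, each coordinate of $\hat\tau_{i.C\to j}$ is multiplied by at most $\alpha^4$. The same holds for the population values.

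The triples $(w,u,C)$ in Lemma 6 are critical. That lemma applies to every $t\to0$ with $t\gg p^{-(J+1)/d}$, which proves property 3.

Now let $(\log p)^2\ll n\ll n^*$. Then $\delta\to0$ and $p^{J+1}\delta^d\to\infty$. So with probability tending to one, the conclusions of Lemmas 4, 6 (with $t=\delta$) and 7 all hold for the unscaled variables.

Suppose that on this event the output is a topological ordering, and consider the step at which $u$ is selected. Then $h\in\Omega\subseteq\{h\}\cup Q$ and $W\subseteq\Psi$. By Lemma 7,
$$T(u)\ge T_2(u)\ge\alpha a_1\delta .$$

If some proxy $c$ is still in $\Psi$, choose a set $C$ in the definition of $T_1(c)$ that contains $h$. Lemmas 1 and 4 give
$$T(c)\le\alpha^4A_1\delta<T(u).$$

Otherwise $\Psi=\{u\}\cup W$. Take the pair $(w,C)$ from Lemma 6. For any other leaf $w'$, the error $\epsilon_{w'}$ is independent of $Y_{w.C}$. So, before rescaling,
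$$\tau_{w.C\to w'}=\beta_{w'u}\,\tau_{w.C\to u}.$$
The one set $C$ therefore makes all the statistics of $w$ small at once, and
$$T(w)\le T_1(w)\le\alpha^4(A_1+2)\delta<T(u).$$
In both cases $u$ is not a minimizer. This contradiction proves property 4.

For the star, delete $h$ and $Q$, and give $u$ a total of $p-1$ leaves. Use the base point with unit weights, standard normal moments up to order $K-1$, and $\kappa_u=\kappa_w=\kappa$. Lemma 3 gives $\tau_{w.\emptyset\to u}=0$, which replaces (2).

The construction of the perturbation and Lemma 6 then apply with $J$ replaced by zero. Lemma 7 is needed only for $C=\emptyset$. If $(\log p)^2\ll n\ll p^{2/d}\log p$, the last comparison above shows that some leaf has a smaller score than $u$ at the first step. □

## 8 Algorithm refinements

The statistic $\tau^{(k)}(R,S)$ is proportional to the derivative of the standardized $k$th moment of $R+tS$ at $t=0$. It therefore tests for a critical point. In independent component analysis, it is well known that cumulant contrasts have critical points other than the sources (Delfosse and Loubaton, 1995; Robeva, 2016). This suggests using second order information. Define
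$$\omega(R;S,S')=\mathrm{cum}(\underbrace{R,\dots,R}_{K-2},S,S')\,\{\mathbb E(R^2)\}^2-\mathrm{cum}_K(R)\,\mathbb E(RS)\,\mathbb E(RS').$$
Its vanishing is a rank condition on cumulants. Schkoda and Drton (2023) use related rank conditions for goodness-of-fit testing.

Estimate each raw moment by a median of means over $\lceil8(K+2)\log(p+1)\rceil$ blocks, and let $\hat\omega$ be the plug-in estimate. Use the score
$$T_3(i)=\min_{\substack{C\subseteq\Omega\\|C|=\min(J,|\Omega|)}}\ \max_{j,l\in V}|\hat\omega(Y_{i.C};Y_j,Y_l)| .$$
The inner maximum now has $p^2$ terms in place of at most $p$.

**Theorem 3.** *Assume*

1. *(C1)–(C3) hold;*
2. *$|\kappa_i|\ge\kappa_0>0$ for every node $i$ that has a parent.*

*Then there is a constant $A$, depending only on $J,K,b,\lambda,M$ and $\kappa_0$, such that for $n\ge A\log p$ the search with score $T_3$ returns a topological ordering with probability at least $1-1/p$.*

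*Proof.* In the setting of Lemma 1, $R=Y_{i.C}=\epsilon_i$. Let $\pi_{ji}$ be the coefficient of $\epsilon_i$ in $Y_j$. Both terms of $\omega(R;Y_j,Y_l)$ equal $\kappa_i\sigma_i^4\pi_{ji}\pi_{li}$, so $\omega=0$.

Now let $(i,j,C)$ be critical, with $R=Y_{i.C}$ and $\beta=\beta_{ij}$. Since $r_i=1$ and $r_j=\beta$,
$$\omega(R;\epsilon_i,\epsilon_i)=\kappa_i\nu^2-\mathrm{cum}_K(R)\,\sigma_i^4,\qquad
\omega(R;\epsilon_i,\epsilon_j)=-\mathrm{cum}_K(R)\,\beta\sigma_i^2\sigma_j^2 .$$
Eliminating $\mathrm{cum}_K(R)$ gives
$$\beta\sigma_j^2\,\omega(R;\epsilon_i,\epsilon_i)-\sigma_i^2\,\omega(R;\epsilon_i,\epsilon_j)=\beta\sigma_j^2\kappa_i\nu^2 .$$
The right side is at least $b\lambda^3\kappa_0$ in modulus. The form $\omega(R;\cdot,\cdot)$ is bilinear, and each error is a combination of at most $J+1$ observed variables with bounded coefficients. Hence
$$\max_{j',l\in V}|\omega(R;Y_{j'},Y_l)|\ge a .$$

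By Chebyshev's inequality, each block mean is within $A\delta$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, each median then fails this bound with probability at most $(p+1)^{-K-2}$. So all moments of order at most $K$ are estimated to within $A\delta$ with probability at least $1-1/p$.

The Lipschitz argument of Lemma 4 gives $|\hat\omega-\omega|\le A\delta$ uniformly. This is less than $a/2$ once $n/\log p$ is large enough. The induction in Section 6 completes the proof. □

Both models of Theorem 2 satisfy the assumptions of Theorem 3. Their orderings can therefore be learned from $O(\log p)$ observations, using moments of the same maximal order. We close with three comments on scope.

- **More orders.** Using $d$ orders divides the exponent by $d$ because (C4) lets the orders vary separately. For errors from a single scale family, they can all fail together. If $\epsilon_i$ and $\beta\epsilon_j$ have the same law and $R=\epsilon_i+\beta\epsilon_j$, then $\mathbb E(\beta\epsilon_j\mid R)=R/2$. Hence $\tau^{(k)}(R,\epsilon_j)=0$ for every $k$.

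- **Pruning.** The lower bound $n^*$ is proved for the full search. Pruning may discard proxies, and for pruned versions we prove only the lower bound $p^{2/d}\log p$ from the star.

- **Scale.** The factor $\alpha$ serves only to decide comparisons between scores that are all of the size of the sampling error. The order of the margin does not depend on it. We have not determined the threshold for the algorithm applied to standardized variables, or with the maximum over $j$ replaced by a sum.

## References

Delfosse, N. and Loubaton, P. (1995). Adaptive blind separation of independent sources: a deflation approach. *Signal Processing* 45, 59–83.

Oh, S., Han, S. and Park, G. (2025). Optimal estimation of linear non-Gaussian structure equation models. *Proceedings of AISTATS*.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1679–1706.

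Robeva, E. (2016). Orthogonal decomposition of symmetric tensors. *SIAM Journal on Matrix Analysis and Applications* 37, 86–102.

Sankararaman, K. A., Louis, A. and Goyal, N. (2019). Stability of linear structural equation models of causal inference. arXiv:1905.06836.

Schkoda, D. and Drton, M. (2023). Goodness-of-fit tests for linear non-Gaussian structural equation models. arXiv:2311.04585.

Shimizu, S., Hoyer, P. O., Hyvärinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research* 7, 2003–2030.

Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51, 385–463.

Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics* 41, 436–463.

Wang, Y. S. and Drton, M. (2020). High-dimensional causal discovery under non-Gaussianity. *Biometrika* 107, 41–59.

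Zhao, R., He, X. and Wang, J. (2022). Learning linear non-Gaussian directed acyclic graph with diverging number of nodes. *Journal of Machine Learning Research* 23. arXiv:2111.00740.
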